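# When Natural Strategies Have Fuzzy Guards

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural strategies are short lists of guarded rules, and one expects a short list to be easy to verify. The logic HumanATL[F] runs such strategies on fuzzy games with a non-refillable budget, but a guard still either matches the history or does not. We let guards match to a degree, obtained by combining the degrees along the history with a t-norm. Among the rules that reach a threshold, an agent fires either the first or the best-matching one. We classify model checking for every rational finite ordinal sum of the basic t-norms, every rational threshold, and every sufficiently large fixed bound $k$ on strategy size. Under first match ($k\ge18$), it is in P or PSPACE-complete. Under best match ($k\ge6$), it is in P, PSPACE-complete, or undecidable.

We then show how the budget can restore decidability. Consider best match with the product t-norm and threshold zero, three-valued models in which all actions are always available, and guards of the form "always $\varphi$", with $k$ in the input. For one agent, model checking is Ackermann-complete if at most two rules may be free of cost, and undecidable if three may be. We also give the corresponding boundary for coalitions.

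## 1 INTRODUCTION

Alternating-time Temporal Logic (Alur, Henzinger, and Kupferman 2002) describes what coalitions can enforce in a Multi-Agent System, however complicated their strategies have to be. *Natural strategies* (Jamroga, Malvone, and Murano 2019) limit this freedom. An agent follows a list of rules guarded by regular expressions, and the formula bounds the size of the list. Aruta, Improta, Malvone, and Murano (2025) recently added fuzzy propositions and a non-refillable budget, obtaining the logic HumanATL[F]. They place its model checking in P for memoryless strategies with fixed bounds, and in PSPACE for strategies with recall.

One ingredient of HumanATL[F] remains crisp. Observations and goals have degrees, but the match between a guard and a history does not. Consider a drone with the rule "if the northern corridor has always been clear, fly north". A corridor that looked slightly doubtful once is treated like one that looked slightly doubtful a hundred times. Nor does the drone compare how well this rule matches with how well the rule for the southern corridor does. Fuzzy rule systems normally do both things: they accumulate degrees with a t-norm, and they fire the rule with the highest degree.

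We therefore ask: *if the guards are fuzzy too, are short strategies still easy to verify, and if not, does the budget help?*

**Our Contribution.** We evaluate guards with a t-norm $\otimes$ and enable a rule when its degree is positive and at least a threshold $\theta$. The agent fires the first enabled rule (*first match*) or an enabled rule of highest degree (*best match*). On crisp models, all these variants are ordinary natural strategies. The guards of HumanATL[F] correspond to first match with the minimum t-norm.

Theorems 1 and 2 classify model checking at fixed strategy size $k$, for all rational finite ordinal sums and rational thresholds. For the three basic t-norms they give the following.

| t-norm and threshold | first match | best match |
|---|---|---|
| minimum, any $\theta$ | in P | in P |
| Łukasiewicz, $\theta<1$ | PSPACE-complete ($k\ge18$) | PSPACE-complete ($k\ge4$) |
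| product, $0<\theta<1$ | PSPACE-complete ($k\ge18$) | PSPACE-complete ($k\ge4$) |
| product, $\theta=0$ | in P | undecidable ($k\ge6$) |

Each lower bound uses one fixed safety formula, one agent and one opponent. In the last row, undecidability already holds with truth values $0,\frac12,1$. On such models the constant 6 is optimal.

Theorem 3 concerns the budget in this undecidable three-valued setting, with guards of the form $\varphi^*$ and all actions always available. Count the cost-free rules of the coalition, ignoring one per agent. If the count is limited to zero or one, model checking with $k$ in the input is Ackermann-complete. If it may be two, model checking is undecidable, even when the agent can afford only one move other than idling.

**Related Works.** The closest work is that of Aruta et al. (2025), whose PSPACE bound we extend to all the decidable cases of Theorems 1 and 2. Natural strategies have also been combined with quantitative goals (Belardinelli et al. 2022) and with stochastic games (Berthon et al. 2024). Matching is two-valued in all of these works.

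Our semantics is assembled from known parts. Regular expressions over a t-norm were studied by Li and Pedrycz (2005), who relate determinization to local finiteness of the t-norm. Best match is the classical reasoning method of fuzzy classifiers (Cordón, del Jesus, and Herrera 1999). Classifying decidability by the components of a t-norm is familiar from fuzzy description logics (Borgwardt, Distel, and Peñaloza 2015).

Comparing two tropical weighted automata is undecidable (Krob 1994; Almagor, Boker, and Kupferman 2011), and so is reachability under neural controllers (Schilling and Zimmermann 2024). There the automata or the controller encode the instance. Our undecidability proof uses three fixed one-state automata, and its power comes from feeding their comparison back into the game. We must also handle the quantification over strategies, which we do with teaching sets in the sense of Goldman and Kearns (1995). The results on counter systems that we use are stated in Section 2.

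**Outline.** Section 2 fixes notation and lists the results we rely on. Section 3 introduces graded guards. Section 4 proves the two classifications. Section 5 studies three-valued models and the budget. Section 6 states what remains open.

## 2 PRELIMINARIES

### 2.1 Resource-Bounded Fuzzy Concurrent Game Structures

We use the models of Aruta et al. (2025).

**Definition 1.** An *rfCGS* consists of:

- finite sets of agents, atoms $Ap$, actions, and states $St$, with an initial state;
- a labelling $\ell:St\times Ap\to[0,1]$;
- a nonempty set of available actions for each agent and state;
- a transition function from states and available joint actions to states;
- an endowment $res(a)\in\mathbb N$ for each agent $a$, and a cost $consume(a,\alpha)\in\mathbb N$ for each of its actions $\alpha$.

Labels are rational, numbers in the model are written in binary, and the transition table is explicit. Each agent has at least one action that is available everywhere. An action is *free* if it costs 0, and *costly* otherwise. A model is *three-valued* if its labels lie in $\{0,\frac12,1\}$. It is *total* if each agent can use each of its actions in every state.

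### 2.2 Fuzzy Operators

A *condition* is built from $\top$ and atoms with $\wedge,\vee,\neg$, which are read as $\min$, $\max$ and $1-x$. We write $\varphi(q)$ for its value at state $q$. All such values lie in
$$V=\{0,1\}\cup\{\ell(q,p),\,1-\ell(q,p): q\in St,\ p\in Ap\}.$$

A *t-norm* is an associative, commutative, monotone operation on $[0,1]$ with unit 1. Every continuous t-norm is an ordinal sum of copies of the Łukasiewicz t-norm $\max(0,x+y-1)$ and the product $xy$ (Mostert and Shields 1957). We consider the following finitely presented ones.

**Definition 2.** A *rational finite ordinal sum* $\otimes$ is given by finitely many disjoint open intervals $(u,w)\subseteq[0,1]$ with rational endpoints, called *components*. On the closure of each component, $\otimes$ is the Łukasiewicz or the product t-norm, rescaled affinely. In all other cases, $x\otimes y=\min(x,y)$.

The minimum is the sum with no components. A number $x$ is idempotent, that is $x\otimes x=x$, exactly when it lies in no component.

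### 2.3 Natural Strategies

A *guard* is a regular expression over conditions, built with $\cdot$, $\cup$ and $^*$. A *natural strategy with recall* is a list of rules $(r,\alpha)$, each pairing a guard with an action, followed by a *default action* that is available everywhere.

The *complexity* of an individual or collective strategy is the total number of nodes in the syntax trees of its guards, including the nodes of conditions. Thus $p^*$ has size 2. The default is not counted as a rule. Our numerical bounds on $k$ refer to this convention.

### 2.4 Counter Systems

A *vector addition system with states* (VASS) is a finite automaton whose transitions add integer vectors to counters that must stay nonnegative. We use the following results.

- **(F1)** Halting is undecidable for two-counter machines started with zero counters. Their instructions are "increment $c_i$ and jump", "if $c_i=0$ jump, else decrement $c_i$ and jump", and "halt" (Minsky 1967).
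- **(F2)** The following problem is PSPACE-complete (Fearnley and Jurdziński 2015). Given $B$ and a graph with edge weights in $[-B,B]\cap\mathbb Z$, all in binary, is there a path from a source to a target whose partial sums all lie in $[0,B]$? The inequality tests and target value of the original formulation can be simulated by additional edges.
- **(F3)** VASS reachability is Ackermann-hard (Czerwiński and Orlikowski 2021; Leroux 2021). We use the usual normal form: the initial and target counters are zero, and each transition changes one counter by $\pm1$.
- **(F4)** Reachability remains decidable when one counter can be tested for zero (Reinhardt 2008). It belongs to the class Ackermann (Guttenberg, Czerwiński, and Lasota 2025, Corollary VI.5). This class is closed under primitive recursive Turing reductions (Schmitz 2016).

## 3 HUMANATL[F] WITH GRADED GUARDS

**Graded Strategies.** Fix a rational finite ordinal sum $\otimes$ and a rational threshold $\theta\in[0,1]$. Put
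$$\Theta=\{x\in(0,1]:x\ge\theta\}.$$

**Definition 3.** The *degree* of a guard $r$ on a history $h=q_0\dots q_n$ is
$$r(h)=\max\{\varphi_0(q_0)\otimes\dots\otimes\varphi_n(q_n):\varphi_0\dots\varphi_n\in L(r)\},$$
where $\max\emptyset=0$. A rule $(r,\alpha)$ is *enabled* if $r(h)\in\Theta$ and $\alpha$ is available at $q_n$.

Under *first match*, the agent fires its first enabled rule. Under *best match*, it fires the first among its enabled rules of highest degree. If no rule is enabled, it plays the default action.

For $\otimes=\min$, we have $r(h)\in\Theta$ exactly when some word of $L(r)$ reaches the threshold letter by letter. First match then gives the guards of HumanATL[F], with "$q$ satisfies $\varphi$" read as $\varphi(q)\in\Theta$.

**Syntax.** We take $\mathcal F=\{\min,\max,1-x\}$. Formulas are given by
$$\psi::=\top\mid p\mid\neg\psi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\langle\!\langle A\rangle\!\rangle^{\le k}_{\le b}\chi,\qquad \chi::=\mathbf X\psi\mid\psi\,\mathbf U\,\psi\mid\psi\,\mathbf R\,\psi .$$
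The bound $k$ is written in unary, and $b$ may be written in binary. We abbreviate $(\neg\top)\,\mathbf R\,\psi$ as $\mathbf G\psi$.

**Semantics.** An *outcome* $q_0q_1\dots$ of a collective strategy for $A$ arises when the members follow their strategies and the other agents act arbitrarily. Costs are paid move by move. If a move takes the coalition's total expense above $b$, or a member's expense above its endowment, the outcome enters a sink $\bot$. Every formula has value 0 at $\bot$.

Connectives are evaluated as in conditions. The value of $\langle\!\langle A\rangle\!\rangle^{\le k}_{\le b}\chi$ at $q$ is the maximum, over collective strategies of complexity at most $k$, of the minimum value of $\chi$ on their outcomes from $q$. On an outcome, the three temporal operators have the values
$$\psi(q_1),\qquad \max_j\min\Bigl(\psi_2(q_j),\min_{i<j}\psi_1(q_i)\Bigr),\qquad \min_j\max\Bigl(\psi_2(q_j),\max_{i<j}\psi_1(q_i)\Bigr).$$

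One could instead discard every strategy that ever overspends. Our lower bounds use only $\mathbf G$, for which the two readings agree.

*Model checking* asks whether the value of a formula at the initial state is at least a given rational. *For fixed $k$* means that no complexity bound in the formula exceeds $k$.

**Example 1.** A drone uses the rules $(n^*,\mathit{north})$ and $(s^*,\mathit{south})$, where $n$ and $s$ say how clear the two corridors look. The complexity is 4. Over four steps it observes $n=0.9,0.9,0.9,0.9$ and $s=1,1,1,0.7$. Take best match with $\theta=0$.

The second guard has degree $0.7$ for every t-norm. The first has degree $0.9$ under the minimum, so the drone flies north. It has degree $0.6561$ under the product and $0.6$ under Łukasiewicz. In these two cases four small doubts outweigh one larger doubt, and the drone flies south.

## 4 MODEL CHECKING

We first give the algorithms, then two tools for lower bounds, and then the classifications.

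### 4.1 Upper Bounds

For a collective strategy, a starting state, and sets $Y,Z\subseteq St$, consider two questions.

- **(Q1)** Does some outcome reach $Z\cup\{\bot\}$ with all earlier states in $Y$?
- **(Q2)** If not, does some outcome stay in $Y$ forever?

**Lemma 1.** *Model checking reduces to enumerating the strategies allowed by each strategic operator and answering polynomially many instances of (Q1) and (Q2) for each strategy.*

*Proof.* By induction, all formulas take values in $V$. Evaluate subformulas bottom-up. For a strategic operator, a state, and a positive $v\in V$, we must decide whether some strategy has no outcome of value below $v$.

For $\mathbf X$, inspect the first move. Otherwise let $P_i$ be the set of states where $\psi_i$ has value at least $v$. For $\mathbf U$, an outcome of value below $v$ exists iff (Q1) or (Q2) holds with $Y=P_1\setminus P_2$ and $Z=St\setminus(P_1\cup P_2)$. For $\mathbf R$, it exists iff (Q1) holds with $Y=P_2\setminus P_1$ and $Z=St\setminus P_2$. ∎

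To execute a strategy, turn each guard into its position automaton. There is one position $e$ for each occurrence of a condition $\varphi_e$, so there are at most $k$ positions in total. The *register* $x_e(h)$ is the highest degree of a partial match of $h$ that ends at $e$. Since $\otimes$ is monotone,
$$x_e(hq)=\Bigl(\max_{e'\to e}x_{e'}(h)\Bigr)\otimes\varphi_e(q).\tag{1}$$
On a one-state history $q$, the register is $\varphi_e(q)$ at initial positions and 0 elsewhere. The degree of a guard is the largest register at one of its final positions.

The *cut* of a number is the number itself if it lies in $\Theta$, and 0 otherwise. The set $\Theta$ is upward closed and $x\otimes y\le x$. Hence the cuts of the registers suffice both to select the action and to compute the next cuts.

**Proposition 1.** *For fixed $k$, model checking is in P under first match if $\Theta$ is closed under $\otimes$, and under best match if $\Theta$ meets no component.*

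*Proof.* In the first case, $x\otimes y\in\Theta$ iff $x,y\in\Theta$, so one bit per register suffices. In the second case, $\otimes$ is the minimum on $\Theta$, so all cuts lie in $V$. Either way a strategy has at most $|V|^k$ memory states.

There are polynomially many strategies. Indeed, there are at most $k$ rules, and the number of profiles of default actions is bounded by the size of the transition table.

Ignoring the budget, build the reachable product of the model and the memory, keeping only moves from states in $Y$. Then (Q1) holds iff this graph contains a state of $Z$, or an initial path whose cost exceeds the coalition's bound or a member's bound. For each cost function, the supremum over paths is infinite if some cycle has positive cost. Otherwise it is a longest path in the acyclic graph of strongly connected components. If (Q1) fails, (Q2) holds iff the graph has a cycle. All these tests take polynomial time. ∎

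**Proposition 2.** *Model checking is in PSPACE, even with $k$ in the input, in each of the following cases:*

1. *best match, if $\Theta$ contains no product component;*
2. *first match;*
3. *best match, on models in which all actions are costly.*

*Proof.* A register is a $\otimes$-product of elements of $V$. We store it as a vector of exponents in binary.

*Comparing stored values.* If the least factor is idempotent, it is the value of the product. Otherwise it lies in a component $(u,w)$, and only the factors $x$ in that component matter. With exponents $n_x$, the value is
$$\max\Bigl(u,\ w-\sum_x n_x(w-x)\Bigr)\qquad\text{or}\qquad u+(w-u)\prod_x\Bigl(\frac{x-u}{w-u}\Bigr)^{n_x}.$$
By repeated squaring, comparing two such values, or one with $\theta$, reduces to finding the sign of an integer given by a polynomial-size circuit over $+,-,\times$. That problem lies in the counting hierarchy, hence in PSPACE (Allender et al. 2009).

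*Bounding the exponents.* In case 1, there is an $N$ with polynomially many bits such that the $N$-th $\otimes$-power of each $x\in V$ either lies outside $\Theta$ or equals all higher powers:

- This is trivial if $x$ is idempotent.
- In a Łukasiewicz component, the powers equal $u$ once $N\ge(w-u)/(w-x)$.
- In a product component, the hypothesis gives $\theta>u$. The powers fall below $\theta$ after $O(1/(w-x))$ steps.

Capping all exponents at $N$ therefore preserves all cuts.

In case 2, let $(u,w)\subseteq\Theta$ be a product component. Consider a $\otimes$-product with some factors in $(u,w)$. These factors multiply to some $y\in(u,w)$, and the others to some $z\notin(u,w)$. The whole product is $\min(y,z)$, which lies in $\Theta$ iff $z$ does. So we may replace every condition value in such a component by 1 without changing which rules are enabled. The argument for case 1 then applies.

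In case 3, a nonempty coalition can afford at most $b$ moves, so no exponent exceeds $b+1$. The empty coalition has no registers.

A configuration now consists of a state, the stored registers and the expenses. It has polynomial size, and its successors can be computed in polynomial space using (1). Questions (Q1) and (Q2) ask for a path and a lasso among configurations. Savitch's theorem and Lemma 1 finish the proof. ∎

### 4.2 Forcing a Strategy

A strategy that is hard to verify does not yet give a lower bound, because the agent may win with another one. We exclude the alternatives by letting the opponent examine the agent.

Consider one agent $a$, with action costs in $\{0,1\}$, and atoms $\Pi\cup\{\mathit{bad}\}$. A *letter* is a rational valuation of $\Pi$, with $\mathit{bad}=0$. Let $\mathbf 0$ and $\mathbf 1$ be the letters that are constant on $\Pi$. For a word $\sigma$ of letters, $s[\sigma]$ denotes the action of strategy $s$ on a history labelled $\mathbf 1\sigma$, with all actions available.

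A *reference strategy* $\hat s$ is one for which $\hat s[\varepsilon]$ and the default are free, and no rule is enabled on a history ending in $\mathbf 0$. We use three notions.

- A word is *admissible* if $\hat s$ plays a free action on each of its proper prefixes.
- An *exam* is a finite set of admissible words. A strategy *passes* it if it agrees with $\hat s$ on $\varepsilon$ and on every prefix of these words.
- A *script* is a finite directed graph with initial and final nodes, where final nodes have no successors. Each node carries a letter and a set of *accepted* actions, which must be free unless the node is final. A strategy $s$ *completes* the script if, along some path from an initial to a final node, each node accepts $s[\sigma]$. Here $\sigma$ is the word read up to and including that node.

Let
$$\Phi=\langle\!\langle a\rangle\!\rangle^{\le k}_{\le1}\,\mathbf G\,\neg\mathit{bad},$$
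where $k$ is at least the complexity of $\hat s$.

**Lemma 2.**

1. *From a script $K$ and an exam $E$, with the actions of $\hat s$ on $E$, one can build in polynomial time a total two-agent model with these properties. If $\hat s$ does not complete $K$, it achieves value 1 for $\Phi$. Every strategy that fails $E$ or completes $K$ achieves value 0.*
2. *For fixed $\Pi$, actions, $\hat s$ and $k$, there is an exam such that every passing strategy of complexity at most $k$ completes every script that $\hat s$ completes.*

*Both parts also hold with all letters and models restricted to be three-valued.*

*Proof.* (1) The states are an initial state labelled $\mathbf 1$, the nodes of $K$, the nonempty prefixes of words of $E$, and two sinks. A prefix is labelled by its last letter. The *safe* sink is labelled $\mathbf 0$. The *losing* sink is labelled likewise, except that $\mathit{bad}=1$. Put $res(a)=1$, and make the opponent's actions free.

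At the initial state and at a prefix, any action other than that of $\hat s$ leads to the losing sink. After the action of $\hat s$, the opponent chooses the safe sink or a prefix that is one letter longer and extends the current one. From the initial state it may also choose an initial node of $K$.

At a node of $K$, an action that is not accepted leads to the safe sink. An accepted action leads to the losing sink if the node is final. Otherwise the opponent chooses a successor node or the safe sink.

Against a strategy that fails $E$ or completes $K$, the opponent follows the witnessing path and reaches the losing sink or $\bot$.

If $\hat s$ does not complete $K$, it never reaches the losing sink. Each of its costly actions then leads directly to the safe sink: in the exam by admissibility, and in the script because non-final nodes accept only free actions. In the safe sink it plays its free default. So it spends at most 1.

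(2) There are finitely many strategies of complexity at most $k$. For each one that differs from $\hat s$ on some admissible word, put one such word into the exam. A passing strategy then agrees with $\hat s$ on all admissible words. Every word read along a path by which $\hat s$ completes a script is admissible. ∎

The exam in part 2 is a constant, independent of $K$. So, for a fixed reference strategy and every fixed $k$ at least its complexity, we obtain a polynomial reduction: *$\Phi$ has value 0 if $\hat s$ completes $K$, and value 1 otherwise.* This remains true when the quantifier ranges over any class of strategies containing $\hat s$.

The second tool stores a bounded integer in a degree. In a product component, exact powers would need exponentially many bits, so we approximate.

**Lemma 3.** *Let $(u,w)$ be a component such that either (i) $u<\theta<w$, or (ii) it is a Łukasiewicz component and $\theta\le u$. Put $\tau=\max(\theta,u)$. Given $M\ge1$ in binary, there are rationals $g$ and $e(z)$ in $[u,w]$, for integers $0\le z\le M$, each computable in polynomial time, with the following properties. For any sequence $z_1,\dots,z_n$, write $S=\sum z_j$ and $D=g\otimes e(z_1)\otimes\dots\otimes e(z_n)$.*

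1. *If $S\le M$, then $D>\tau$.*
2. *If $S>M$, then $D<\theta$ in case (i), and $D=u$ in case (ii).*
3. *If $S\le M$ and another sequence has sum $S'>S$, then its value satisfies $D'<D$.*

*Proof.* Rescale $[u,w]$ to $[0,1]$, and rescale $\tau$ with it. Put
$$\eta=\frac{1-\tau}{8M^2},\qquad \kappa=\eta\bigl(M+\tfrac12\bigr)<1-\tau,\qquad e(z)=1-\eta z.$$
For a Łukasiewicz component take $g=\tau+\kappa$. Then $D=\max(0,\tau+\kappa-\eta S)$, and all three claims follow.

For a product component we are in case (i), so $\tau>0$. Take $g=\tau/(1-\kappa)$. For $S\le2M$, the Bonferroni inequalities give
$$1-\eta S\ \le\ \prod_j(1-\eta z_j)\ \le\ 1-\eta S+\tfrac12(\eta S)^2\ \le\ 1-\eta\bigl(S-\tfrac14\bigr).\tag{2}$$
If $S\le M$, the product in (2) exceeds $1-\kappa$, which proves claim 1. If $S>M$, apply (2) to the first prefix whose sum exceeds $M$. That sum is at most $2M$, so its product is below $1-\kappa$, and later factors cannot increase it. This proves claim 2. Claim 3 follows from (2) if $S'\le M$, and from claims 1 and 2 otherwise. ∎

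### 4.3 Best-Match Model Checking

**Proposition 3.** *If $\Theta$ contains a product component, best-match model checking is undecidable for every fixed $k\ge6$. For the product t-norm with $\theta=0$, this holds on total three-valued models.*

*Proof.* Let $(u,w)$ be the component. Take free actions $\alpha,\beta$ and the reference strategy
$$(p_0^*,\alpha),\ (p_1^*,\beta),\ (p_2^*,\beta),\qquad\text{default }\alpha.$$
The letter that *penalizes* a set of atoms gives them the value $(u+w)/2$, and gives the other atoms of $\Pi$ the value $w$. After a nonempty word that penalizes $p_i$ exactly $n_i$ times, the guard $p_i^*$ has degree $u+(w-u)2^{-n_i}\in\Theta$.

Put $c_i=n_i-n_0$ for $i=1,2$. The strategy plays $\alpha$ iff $c_1\ge0$ and $c_2\ge0$. Penalizing only $p_i$ increments $c_i$; call this letter $\mathit{inc}_i$. Penalizing the other two atoms decrements $c_i$; call this letter $\mathit{dec}_i$. Neither changes the other counter.

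Given a two-counter machine, build a script as follows.

- An increment becomes a node $\mathit{inc}_i$ accepting $\alpha$.
- The nonzero branch of a test becomes a node $\mathit{dec}_i$ accepting $\alpha$.
- The zero branch becomes a node $\mathit{dec}_i$ accepting $\beta$, followed by a node $\mathit{inc}_i$ accepting $\alpha$.
- The halting instruction becomes a final node that penalizes nothing and accepts $\alpha$.

Link these pieces according to the jumps, and start at the first instruction.

From nonnegative counters, the nonzero branch is accepted iff $c_i\ge1$, and the zero branch iff $c_i=0$. Each has the correct effect. By induction, accepted paths follow the computation of the machine. So the script is completed iff the machine halts. Apply Lemma 2 and (F1). ∎

**Proposition 4.** *If $\Theta$ meets some component but contains no product component, best-match model checking is PSPACE-hard for every fixed $k\ge4$.*

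*Proof.* A component that meets $\Theta$ either contains $\theta$ or is contained in $\Theta$. In the latter case it is a Łukasiewicz component. So Lemma 3 applies.

Take an instance of (F2) with $n$ vertices, and put $M=6n(B+1)^2$. Use free actions and the reference strategy
$$(p_0^*,\alpha),\ (p_1^*,\beta),\qquad\text{default }\alpha.$$
The script starts with the letters $(p_0,p_1)=(g,g)$ and $(e(0),e(1))$, which accept both actions. Later letters have the form $(e(z_0),e(z_1))$. Let $S_0,S_1$ be the two sums of arguments, and define $c$ by $S_1-S_0=2c+1$. After the two starting letters, $c=0$.

A *shift by $\delta$* is the letter with $(z_0,z_1)=(0,2\delta)$ if $\delta\ge0$, and $(2|\delta|,0)$ otherwise. It adds $\delta$ to $c$. Lemma 3 gives two facts.

- If $\min(S_0,S_1)\le M$, the guard with the smaller sum is enabled and has the strictly higher degree. The strategy plays $\alpha$ iff $c\ge0$.
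- If both sums exceed $M$, the rules are both disabled or are tied. The strategy plays $\alpha$.

Replace an edge of weight $\delta$ by three nodes: a shift by $\delta$ accepting $\alpha$, a shift by $-(B+1)$ accepting $\beta$, and a shift by $B+1$ accepting both actions. As long as $\min(S_0,S_1)\le M$, these nodes add $\delta$ to $c$ and check that the result lies in $[0,B]$. At the target vertex, add a final node with a shift by $-(B+1)$ accepting $\beta$.

Suppose the script is completed. The last action is $\beta$, so $\min(S_0,S_1)\le M$ at the end, and hence throughout. All checks were therefore correct, and the instance is positive.

Conversely, a shortest solution has fewer than $n(B+1)$ edges. Each edge adds at most $6(B+1)$ to $S_0+S_1$. The starting and final nodes add $2B+3$ in total. Both sums therefore stay at most $M$, and the script is completed. Apply Lemma 2 and the closure of PSPACE under complement. ∎

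We can now state the first classification.

**Theorem 1.** *Let $\otimes$ be a rational finite ordinal sum and $\theta$ a rational threshold. For fixed $k$, best-match model checking is:*

1. *in P, if $\Theta$ meets no component;*
2. *PSPACE-complete for $k\ge4$, if $\Theta$ meets some component but contains no product component;*
3. *undecidable for $k\ge6$, if $\Theta$ contains a product component.*

*Proof.* Item 1 is Proposition 1. Item 2 combines Propositions 2 and 4. Item 3 is Proposition 3. ∎

### 4.4 First-Match Model Checking

Under first match, degrees are compared only with the threshold. A guard can nevertheless act as a resettable clock. The transfer step in the next proof adapts the clock-wrapping idea from hybrid automata (Henzinger et al. 1998).

**Theorem 2.** *Let $\otimes$ be a rational finite ordinal sum and $\theta$ a rational threshold. If $\Theta$ is closed under $\otimes$, first-match model checking is in P for every fixed $k$. Otherwise it is PSPACE-complete for every fixed $k\ge18$.*

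*Proof.* The upper bounds are Propositions 1 and 2.

Suppose $\Theta$ is not closed under $\otimes$. If $\theta>0$, then $\theta$ is not idempotent, so it lies in a component. If $\theta=0$, two positive numbers have $\otimes$-product 0, so there is a Łukasiewicz component $(0,w)$. In both cases Lemma 3 applies and gives $D\in\Theta$ iff $S\le M$.

Take an instance of (F2) and put $M=B+1$. All actions are free. The reference strategy has default $\alpha$ and two rules with guards of size 9:
$$(\top^*\cdot \mathit{go}_i\cdot p_i^*\cdot \mathit{ask}_i,\ \beta),\qquad i=0,1.$$
We use three kinds of letters. Unless specified, the atoms $\mathit{go}_j$ and $\mathit{ask}_j$ have value 0, and the atoms $p_j$ have value 1.

- $\mathit{reset}_i$ sets $\mathit{go}_i=g$ and $p_i=0$.
- $\mathit{add}_i(z)$ sets $p_i=e(z)$.
- $\mathit{probe}_i$ sets $\mathit{ask}_i=1$.

Let $S_i$ be the total added by the letters $\mathit{add}_i$ since the last $\mathit{reset}_i$. At a $\mathit{probe}_i$ that follows a $\mathit{reset}_i$, guard $1-i$ has degree 0. A positive match of guard $i$ must read $\mathit{go}_i$ at the last reset, because $p_i=0$ there and $\mathit{go}_i=0$ afterwards. Hence the strategy plays $\beta$ iff $S_i\le M$. Nodes other than probes accept both actions.

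For $j=1-i$, a *transfer from $i$ to $j$* performs $\mathit{reset}_j$ and then repeats
$$\mathit{add}_i(1),\ \mathit{add}_j(1),\ \mathit{probe}_i$$
until the answer is $\alpha$. The script implements this with two copies of the probe: one accepts $\beta$ and loops, and the other accepts $\alpha$ and exits. From $S_i=x\in[1,M]$, the transfer ends with $S_j=M+1-x$.

We represent the counter value $c$ by $S_0=c+1$, starting with $\mathit{reset}_0$ and $\mathit{add}_0(1)$.

- An edge of weight $\delta\ge0$ becomes $\mathit{add}_0(\delta)$ followed by $\mathit{probe}_0$ accepting $\beta$. This checks $c+\delta\le B$.
- An edge of weight $\delta<0$ starts with a transfer from 0 to 1, which gives $S_1=M-c$. It continues with $\mathit{add}_1(|\delta|)$ and $\mathit{probe}_1$ accepting $\beta$, which checks $c+\delta\ge0$. A transfer back gives $S_0=c+\delta+1$.

The target vertex leads to a final node accepting both actions. The script is completed iff the instance is positive, and Lemma 2 applies. ∎

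## 5 THREE-VALUED MODELS AND THE BUDGET

Throughout this section we use best match, the product t-norm, $\theta=0$, and three-valued models. A rule with guard $\varphi^*$ is *alive* as long as $\varphi$ has never had value 0. Its degree is then $2^{-n}$, where $n$ counts the positions at which $\varphi$ had value $\frac12$.

### 5.1 The Least Undecidable Size

**Proposition 5.** *In this setting, model checking for fixed $k$ is decidable iff $k\le5$.*

*Proof.* Proposition 3 covers $k\ge6$. Let $k\le5$. A guard without a star has degree 0 on histories of more than three states. At most two guards contain a star.

If no agent has two such guards, then after the first three states it matters only whether their degrees are positive. One bit per register records this.

If one agent has two, each has size at most 3 and is therefore equivalent to some $\varphi^*$. The selection then depends only on the current state, on which of the two rules are alive, and on the sign of the difference of their counts.

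Store the first three states, the current state, the bits and the expenses in a finite control. The outcomes are then the runs of a one-counter automaton. Questions (Q1) and (Q2) are decidable for these automata, as for all pushdown systems (Bouajjani, Esparza, and Maler 1997). ∎

### 5.2 Counting Free Rules

By Proposition 2, charging for every action restores decidability, simply because it bounds the length of plays. We now allow free actions, so that plays may be infinite and degrees may take infinitely many values.

**Definition 4.** An *always-strategy* is a collective strategy whose guards all have the form $\varphi^*$, with $\varphi$ a condition. A rule is free or costly according to its action. If agent $a$ has $f_a$ free rules, put
$$\Delta=\sum_{a\in A}\max(0,f_a-1).$$
Let $\mathcal A_j$ be the class of always-strategies with $\Delta\le j$.

For one agent, $\mathcal A_j$ allows $j+1$ free rules and any number of costly ones. *Model checking over $\mathcal A_j$* restricts all strategic operators to this class.

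The upper bound rests on one observation. Checking that the best rule *stays* best needs only nonnegative counters. Zero tests are needed when the best rule *changes*, and the budget bounds the number of changes that involve a costly rule.

**Proposition 6.** *On total three-valued models, model checking over $\mathcal A_0$ or $\mathcal A_1$ is in Ackermann, with $k$ and $b$ in the input.*

*Proof.* By Lemma 1, it suffices to answer (Q1) and (Q2) for one strategy with $\Delta\le1$.

*Scores.* Give the rules distinct numbers in $\{0,\dots,k-1\}$, respecting each agent's order. An alive rule with number $i$ and degree $2^{-n}$ has *score* $kn+i$. Scores are distinct. An agent's *leader* is its alive rule of least score. Since the model is total, the agent fires its leader, or plays its default if it has no alive rule.

*A counter machine.* The control stores the current state, the alive rules, the leaders and the expenses. It determines the coalition's action. The machine guesses the opponents' actions, and simulates moves only from states in $Y$.

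For each alive rule $r$, a nonnegative counter $\gamma_r$ holds the score of $r$ minus the score of its agent's leader. Before the first state is read, $\gamma_r$ holds the number of $r$ and there are no leaders. At most one agent has two free rules. If there is such an agent, an extra counter $y$ is kept equal to the sum of the counters of those two rules.

On entering a state, the machine updates the set of alive rules. It adds $k$ to $\gamma_r$ for each alive $r$ whose condition has value $\frac12$. Then, for each agent with an alive rule, it guesses the new leader $r'$ and subtracts the value of $\gamma_{r'}$ from the counters of all alive rules of that agent. This is possible iff the guess is correct, and it restores the invariant. The subtraction is implemented in one of three ways.

1. *The leader is unchanged.* Then $\gamma_{r'}$ is the amount just added to it, which the control knows. No test is needed.
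2. *The leader changes from a free rule $r$, still alive, to the other free rule $r'$.* The control knows $\gamma_r\in\{0,k\}$. A correct guess has $\gamma_{r'}<\gamma_r$, so $y<2k$. The machine guesses the value of $y$ and confirms it by subtracting it, testing $y$ for zero, and adding it back. It now knows $\gamma_{r'}=y-\gamma_r$.
3. *Otherwise*, the machine decrements the counters of all alive rules of the agent together, any number of times. It then tests $\gamma_{r'}$ for zero.

Case 3 occurs at most $k$ times at the first state, and at most $k$ times because a leader dies. It occurs at most $b$ times with a costly old leader, since that leader has just been paid for. It occurs at most $b+k$ times with a costly new leader, since that leader is paid for in the next move unless the simulation ends. So a run contains at most $H=2b+3k$ tests of this kind. We count them in the control.

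*The two questions.* Question (Q1) is now reachability of a control state. The loop in case 3 cannot run forever, so (Q2) asks whether the machine has an infinite run.

We use the standard pumping criterion for one zero test (compare Finkel and Sangnier 2010). An infinite run exists iff some run visits a configuration $C$ and later a configuration $C'$ such that:

- the controls are equal and $C\le C'$ on all counters; and
- either $y=0$ in both, or $y$ is not tested between them.

Such a segment contains no case-3 test, because the controls are equal. It can therefore be repeated forever. Conversely, take an infinite run. Apply Dickson's lemma to the configurations at tests of $y$ if there are infinitely many, and to those after the last such test otherwise.

*Removing the bounded tests.* Keep $H+1$ extra copies of every counter, updated in parallel with the original. Replace the $i$-th case-3 test by freezing the $i$-th copy of the tested counter.

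For (Q2), freeze the last copies at a guessed configuration $C$. Check the conditions on the control and on $y$ directly. At a guessed $C'$, allow each of these last copies to be decremented together with its original. These copies can all reach zero iff $C\le C'$.

At the end, allow all unfrozen counters to be decremented freely, and ask whether all counters can be zero. This forces every replaced test to have been correct. The resulting system has elementary size and tests only $y$ for zero. There are elementarily many such systems to consider, so (F4) completes the proof. ∎

**Theorem 3.** *Consider best match with the product t-norm and $\theta=0$, on total three-valued models.*

1. *Model checking over $\mathcal A_0$, and over $\mathcal A_1$, is Ackermann-complete when $k$ is in the input. Hardness holds for a one-agent coalition and $b=1$.*
2. *For $j\ge2$, model checking over $\mathcal A_j$ is undecidable. This holds for $k=12$, $b=1$, and a one-agent coalition with one free and one costly action.*

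*Proof.* We use the penalizing letters of Proposition 3. As there, $n_i$ counts the penalties of $p_i$.

(1) The upper bound is Proposition 6. For hardness, take a VASS as in (F3), with counters $c_1,\dots,c_{m-1}$, and add a counter $c_m$ holding their sum. Put $k=2(m+1)$. The reference strategy is
$$(p_0^*,\alpha_0),\ (p_1^*,\alpha_1),\ \dots,\ (p_m^*,\alpha_m),\qquad\text{default }\beta.$$
The $m+2$ actions are distinct. Actions $\alpha_0$ and $\beta$ are free, and the others cost 1. This strategy lies in $\mathcal A_0$.

Represent $c_i$ by $n_i-n_0$. The strategy plays $\alpha_0$ iff all $c_i\ge0$. To increment a set of counters, penalize their atoms. To decrement them, penalize all the other atoms.

The script has one node for each VASS transition, linked as in the VASS and accepting $\alpha_0$. At the target control state it offers a final node that decrements only $c_m$ and accepts $\alpha_m$. The strategy plays $\alpha_m$ there iff $c_m$ was zero, that is, iff all counters were zero. So it completes the script iff the target configuration is reachable.

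Since $k$ is not fixed, we need an explicit exam. Let $\mathbf e_i$ be the letter with $p_i=1$ and all other atoms 0. The exam consists of the one-letter words $\mathbf 0,\mathbf e_0,\dots,\mathbf e_m$.

A passing always-strategy plays $m+2$ different actions on these words, so it has at least $m+1$ rules. Each guard has size at least 2. Hence there are exactly $m+1$ rules, and each guard is $\top^*$ or a starred atom. The rules and the default carry distinct actions, and each of them is used in the exam.

Since the default is used, no guard is $\top^*$. The word $\mathbf 0$ then shows that the default is $\beta$. The word $\mathbf e_i$ shows that the guard of $\alpha_i$ is $p_i^*$. At the initial state all guards are tied, so the rule for $\alpha_0$ comes first.

A passing strategy thus equals the reference strategy up to the order of the costly rules. This order does not matter on an accepted path: $\alpha_0$ wins at every non-final node, and only $c_m$ can be negative at the final node. By Lemma 2(1), $\Phi$ has value 1 iff the target is unreachable. The class Ackermann is closed under complement, so hardness follows from (F3).

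(2) Let $\mathit{idle}$ be free and let $\mathit{fire}$ cost 1. The reference strategy has the rules $(p_i^*,\mathit{idle})$ for $i=0,1,2$, then $(p_i^*,\mathit{fire})$ for $i=3,4,5$, and default $\mathit{idle}$. It has complexity 12 and lies in $\mathcal A_2$. It idles iff
$$\min(n_0,n_1,n_2)\le\min(n_3,n_4,n_5).$$

We simulate a two-counter machine by a script in which every node accepts only $\mathit{idle}$. Between instructions we maintain, up to a common additive constant,
$$(n_0,\dots,n_5)=(0,\ c_1+1,\ c_2+1,\ 1,\ c_1,\ c_2).$$
The strategy idles at every such vector with $c_1,c_2\ge0$. The first node establishes the invariant by penalizing $p_1,p_2,p_3$.

- *Increment of $c_i$.* Penalize $p_i$ and $p_{i+3}$.
- *Nonzero branch.* Penalize the other four atoms, which decrements $c_i$. If $c_i$ was 0, the two minima become $0$ and $-1$, and the strategy fires. Otherwise it idles.
- *Zero branch.* Twice penalize all atoms except $p_i$ and $p_3$. Then twice penalize $p_i$ and $p_3$. At these four nodes, the other coordinates are raised relative to the invariant by $t=1,2,1,0$. For $t\ge1$, the two minima are $\min(t,c_i+1)$ and 1. So the strategy idles at all four nodes iff $c_i=0$, and the invariant is restored.

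The halting instruction is a final node that penalizes nothing. The script is completed iff the machine halts. Apply Lemma 2 and (F1). ∎

The restriction to always-strategies in item 1 cannot be dropped. The three free rules of item 2 can be merged into one rule with guard $p_0^*\cup p_1^*\cup p_2^*$. The same proof then gives undecidability with a single free rule and $k=14$.

## 6 CONCLUSION

We have extended fuzziness from the propositions and goals of HumanATL[F] to the guards of its strategies. Under the minimum t-norm, model checking at fixed strategy size takes polynomial time. When doubts accumulate, a few symbols can hide a large memory. Under best match, two rules of the form "always $p$" give PSPACE-hardness for the Łukasiewicz t-norm, and three give undecidability for the product with threshold zero. The length of a rule list is therefore no longer a sufficient measure of its simplicity. For always-strategies on total three-valued models, the budget restores decidability in this product setting exactly when $\Delta$ is limited to at most one.

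Some cases remain open. We have not classified the sizes below the constants in Theorems 1 and 2. In particular, for best match with the product and $\theta=0$, we do not know whether $k=4$ and $k=5$ are decidable with arbitrary rational labels. We also do not know whether Proposition 6 extends to such labels. In both cases the logarithms of the labels need not be commensurable, so the degrees no longer behave as integer counters.
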